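# Exact Existence Conditions for Networks of Distributed Observers With Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the state of a continuous-time linear time-invariant system can be reconstructed by a network of observers that exchange only their state estimates, while each node knows only part of the inputs and outputs. The answer is expressed through joint strong detectability, that is, the absence of unstable zeros shared by all nodes. For unknown inputs with a known bound and a fixed strongly connected graph, this property alone yields a time-invariant sliding-mode observer whose errors converge to zero. No rank condition is required. If the input and disturbance channels are linearly independent, the property is also necessary for any deterministic causal estimator, even a centralized one. For arbitrary inputs and a fixed strongly connected graph, a linear observer exists if and only if joint strong detectability and the local rank conditions hold, and then reduced-order nodes with static couplings suffice. The results extend to general fixed digraphs and, in the linear case, to switching among balanced strongly connected graphs. Two examples show that the earlier joint detectability and geometric conditions are strictly stronger.

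## 1. Introduction

In a large plant, sensors and actuators are spread over many locations, and no single device has all the signals needed to reconstruct the state. Distributed observers overcome this by letting each sensor node maintain an estimate of the whole state and compare it with those of its neighbours. When every node knows the input, joint detectability is the exact requirement on a strongly connected network [2, 3], and reduced-order designs are available [4].

Yang, Barboni, Rezaee and Parisini [1] introduced distributed unknown input observers (DUIOs) for the case in which each node knows only some inputs. Their existence theorem asks for a rank condition at every node and for the local undetectable subspaces to intersect trivially. Further designs under the local rank conditions, including a reduced-order one, are given in [5, 6]. In discrete time, Disarò, Fattore and Valcher [7] obtain necessary and sufficient conditions for observers with augmented states, again under the local rank conditions. Zhao, Yang, Parisini and Chen [8, 9] remove the rank conditions for bounded inputs and undirected graphs. They use sliding-mode couplings and require certain conditioned invariant subspaces to intersect trivially, which is also necessary for their particular observer. A discrete-time variant appears in [10].

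In the designs of [1, 8, 9, 10], each node first extracts what it can estimate alone, and the network then merges these pieces. Information that emerges only when one node's inputs are combined with another node's measurements is lost. The contributions of this paper recover it:

- For inputs with a known bound and any fixed strongly connected graph, we construct a time-invariant DUIO under joint strong detectability alone. When the input and disturbance channels are independent, no deterministic causal estimator works under a weaker condition (Theorems 1 and 2).
- For arbitrary inputs, we characterize the existence of a linear DUIO on such a graph. Whenever one exists, there is one with static couplings and with order $n-\operatorname{rank}C_i$ at Node $i$. This order is minimal for controllable plants (Theorem 3).
- We extend both results to general fixed digraphs, and the linear existence conditions to switching among balanced strongly connected graphs (Corollary 1 and Theorem 4).

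The first item is the main result. For the second, the closest work is [7], and the new part is the static reduced-order construction rather than the form of the test. We also show that the detectability condition of [1] is not necessary, contrary to Theorem 3 of its preprint version.

Several ingredients are borrowed. Strong detectability is due to Hautus [11]. Exact differentiation is due to Levant [12], and its use after a linear pre-observer follows the centralized design in [14]. Fusing locally filtered data by consensus goes back to distributed Kalman filtering [15]. Collecting information in one channel is an idea from decentralized control [16], applied to observers in [2, 3]. The large-gain reductions are in the spirit of blended dynamics [17].

Section 2 collects preliminaries and Section 3 states the problem. The observers are designed in Section 4. Section 5 contains examples and Section 6 concludes.

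## 2. Preliminaries

### 2.1 Notation

Let $\mathbb C^+=\{s:\operatorname{Re}s\ge0\}$. The Euclidean and maximum norms, and the norms they induce, are $|\cdot|$ and $|\cdot|_\infty$. Real subspaces and maps are complexified when applied to complex vectors. A rational matrix is *stable* if it has no finite pole in $\mathbb C^+$; it need not be proper. The set-valued map $\operatorname{Sign}$ acts componentwise, with $\operatorname{Sign}0=[-1,1]$. Equations containing it are differential inclusions [18], and relations involving derivatives hold almost everywhere.

### 2.2 Graph Theory

The graph $\mathcal G$ has node set $\mathbf N=\{1,\dots,N\}$. The weight $a_{ij}$ is positive if Node $i$ receives from Node $j$, in which case $j\in\mathbf N_i$, and is zero otherwise. The Laplacian $\mathcal L$ satisfies $\mathcal L\mathbf 1=0$, and the graph is *balanced* if also $\mathbf 1^\top\mathcal L=0$. A *source component* is a strongly connected component that no edge enters.

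We use three standard facts about a strongly connected graph [19].

- Scaling the rows of $\mathcal L$ by its positive left null vector makes the graph balanced.
- If the graph is balanced, $\mathcal L+\mathcal L^\top$ is positive definite on $\mathbf 1^\perp$.
- The matrix $\mathcal L_0$ obtained by deleting the first row and column of $\mathcal L$ is a nonsingular M-matrix. Hence $\operatorname{col}(h_2,\dots,h_N)=\mathcal L_0^{-1}\mathbf 1$ has positive entries.

### 2.3 Auxiliary Results

**Lemma 1.** Let $M_{11}$ be Hurwitz. Let $J(t)$ be bounded and measurable, with $P_2J+J^\top P_2\preceq-I$ for a constant $P_2\succ0$, as holds for any constant Hurwitz $J$. Then
$$\dot x_1=M_{11}x_1+M_{12}x_2,\qquad \dot x_2=M_{21}x_1+(M_{22}+\kappa J)x_2$$
is exponentially stable for all $\kappa$ above a threshold that depends on $J$ only through $P_2$.

*Proof.* Let $P_1M_{11}+M_{11}^\top P_1=-I$. For some constant $c$, the derivative of $x_1^\top P_1x_1+x_2^\top P_2x_2$ is at most $-|x_1|^2+c|x_1||x_2|+(c-\kappa)|x_2|^2$. ∎

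We call $x_1$ the *slow* and $x_2$ the *fast* variables.

**Lemma 2** ([12], see also [13]). For each $r\ge1$ and $\ell>0$ there are gains $\alpha_0,\dots,\alpha_r>0$ with the following property. If $\mu^{(r)}$ is Lipschitz with constant $\ell$, then every solution of
$$\begin{aligned}\dot{\hat\mu}_l&=-\alpha_l|\hat\mu_0-\mu|^{\frac{r-l}{r+1}}\operatorname{sign}(\hat\mu_0-\mu)+\hat\mu_{l+1},\quad 0\le l<r,\\ \dot{\hat\mu}_r&\in-\alpha_r\operatorname{Sign}(\hat\mu_0-\mu)\end{aligned}\tag{1}$$
satisfies $\hat\mu_l=\mu^{(l)}$, $l=0,\dots,r$, after a finite time.

## 3. Problem Statement

Consider
$$\dot x=Ax+Bu+Dw,\qquad y_i=C_ix,\quad i\in\mathbf N,\tag{2}$$
with $x\in\mathbb R^n$. Node $i$ measures $y_i$ and knows a subvector $u_i$ of $u$. Collecting $w$ and the other entries of $u$ in $w_i$, we write
$$Bu+Dw=B_iu_i+\bar B_iw_i,\qquad \mathscr B_i=\operatorname{Im}\bar B_i .$$
Inputs are measurable and locally bounded. They are *bounded by* $\bar w>0$ if $|\bar B_iw_i(t)|_\infty\le\bar w$ for all $i$ and $t$.

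The observer at Node $i$ is a finite-dimensional system driven by $u_i$, $y_i$ and $\hat x_j$, $j\in\mathbf N_i$. Its estimate $\hat x_i$ is a function of its own state and of $y_i$. Thus only estimates are communicated, and no message is forwarded instantaneously. Let $e_i=x-\hat x_i$.

**Definition 1.** The network is a DUIO for a class of inputs if, for all initial states and all inputs in the class, every solution extends to $[0,\infty)$ and satisfies $e_i(t)\to0$ for all $i$.

**Definition 2 (Joint strong detectability).** A number $\lambda\in\mathbb C$ is a *joint zero* if some nonzero $\xi\in\mathbb C^n$ satisfies
$$C_i\xi=0,\qquad(\lambda I-A)\xi\in\mathscr B_i\qquad\text{for all }i\in\mathbf N.\tag{3}$$
System (2) is *jointly strongly detectable* if it has no joint zero in $\mathbb C^+$.

This is strong detectability [11] for the output matrix $C=\operatorname{col}(C_1,\dots,C_N)$ and the unknown input subspace $\mathscr B=\bigcap_i\mathscr B_i$.

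**Remark 1.** The conditions of [1] are
$$\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}\bar B_i\quad\text{for all }i,\tag{4}$$
$$\textstyle\bigcap_i\mathscr{UD}(C_i,A_i)=0,\qquad A_i=(I-\bar B_i(C_i\bar B_i)^\dagger C_i)A,\tag{5}$$
where $\mathscr{UD}$ denotes the undetectable subspace. In [8, 9, 10], $\mathscr W_i$ is the smallest subspace containing $\mathscr B_i$ that is invariant under some $A+L_iC_i$ with a stable quotient map. These works require $\bigcap_i\mathscr W_i=0$ or, in [10], the weaker condition
$$\textstyle\bigcap_i(\mathscr W_i\cap\operatorname{Ker}C_i)=0.\tag{6}$$

Suppose that (3) holds with $\lambda\in\mathbb C^+$. Under (4), we get $A_i\xi=\lambda\xi$ for all $i$, so (5) fails. Moreover, $(\lambda I-A-L_iC_i)\xi\in\mathscr W_i$ forces $\xi\in\mathscr W_i$, so (6) fails. Hence both (4)–(5) and (6) imply joint strong detectability. Section 5 shows that neither implication can be reversed.

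## 4. Distributed Unknown Input Observer Design

We first treat bounded inputs and then linear observers for arbitrary inputs, in both cases on a fixed strongly connected graph. Other networks are considered last.

### 4.1 Fundamental Results for Bounded Inputs

Choose $S_i$ with $\operatorname{Ker}S_i=\mathscr B_i$, and define $\Theta_i(s)=\operatorname{col}(S_i(sI-A),\,C_i)$.

**Lemma 3.** If (2) is jointly strongly detectable, there are stable real rational matrices $W_i$ such that $G_i=W_i\Theta_i$ satisfy $\sum_iG_i=I$.

*Proof.* The stacked matrix $\Theta=\operatorname{col}(\Theta_1,\dots,\Theta_N)$ has full column rank on $\mathbb C^+$. Its Smith form is therefore $\Theta=U_1\operatorname{col}(\Delta,0)U_2$, where $U_1,U_2$ are unimodular and $\det\Delta$ has no root in $\mathbb C^+$. Take $[W_1\ \cdots\ W_N]=U_2^{-1}[\Delta^{-1}\ \ 0]U_1^{-1}$. ∎

Choose an integer $k\ge0$ such that all $s^{-k}W_i$ and $s^{-k}G_i$ are proper. Set
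$$r=2k+2,\qquad\gamma=|A|+1,\qquad0<\tau<\frac1{2r\gamma^2},\qquad\phi(s)=(1+\tau s)^{-r}.$$
With balanced weights $a_{ij}$, the proposed observer is
$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B_iu_i+v_i,\\ \eta_i&=\phi(s)W_i(s)\operatorname{col}(-S_iv_i,\ y_i-C_i\hat x_i),\\ \sigma_i&=\eta_i+\chi\textstyle\sum_ja_{ij}(\hat x_j-\hat x_i),\\ v_i&\in h_i(\kappa\sigma_i+\rho\operatorname{Sign}\sigma_i),\quad i\ge2,\\ v_1&=\gamma\sigma_1+\nu .\end{aligned}\tag{7}$$
The second line denotes a minimal realization with arbitrary initial state. The signal $\nu$, specified in (12), satisfies $|\nu|_\infty\le2\bar w$.

The roles of the nodes are as follows. Nodes $2,\dots,N$ enforce $\sigma_i=0$. By balance, $\sigma_1$ then equals the sum of all local residuals $\eta_i$. Node 1 uses this sum to recover and cancel its unknown input.

The errors obey $\dot e_i=Ae_i+\bar B_iw_i-v_i$, so the input of the filter in (7) is $\Theta_i(d/dt)e_i$. Write the filter as
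$$\dot f_i=\Phi_if_i-\Psi_iS_iv_i+\Upsilon_iC_ie_i,\qquad\eta_i=\Xi_if_i .$$
Here $\Phi_i$ is Hurwitz, and $\Xi_i\Psi_i=0$ because $\phi W_i$ has relative degree at least two. The variable $g_i=f_i-\Psi_iS_ie_i$ satisfies
$$\dot g_i=\Phi_ig_i+(\Phi_i\Psi_iS_i-\Psi_iS_iA+\Upsilon_iC_i)e_i,\qquad\eta_i=\Xi_ig_i.\tag{8}$$
Since $\Xi_i\Psi_i=0$, the transfer matrix of (8) from $e_i$ to $\eta_i$ is $\phi G_i$.

Let $e,\eta,\sigma$ be the stacked vectors, let $\sigma_-=\operatorname{col}(\sigma_2,\dots,\sigma_N)$, and define $v_-$ likewise. Put
$$\mathbf E=\mathbf 1\otimes I,\qquad\mathbf R=\operatorname{diag}(0,\mathcal L_0^{-1})\otimes I,\qquad\mathbf G=\operatorname{diag}(G_1,\dots,G_N).$$
From $\sigma=\eta+\chi(\mathcal L\otimes I)e$ and balance, we obtain
$$e=\mathbf Ee_1+\chi^{-1}\mathbf R(\sigma-\eta),\qquad\sigma_1=\mathbf E^\top\eta-\textstyle\sum_{i\ge2}\sigma_i.\tag{9}$$
The product $\mathbf R\sigma$ involves only $\sigma_-$. Thus $\zeta=\operatorname{col}(e_1,g_1,\dots,g_N)$ and $\sigma_-$ are coordinates for the errors and filter states. Substituting (9) into (8) and into $\dot e_1=Ae_1-\gamma\sigma_1+\omega$ gives
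$$\dot\zeta=\mathcal M\zeta+\mathcal N\sigma_-+\mathcal J\omega,\qquad\omega=\bar B_1w_1-\nu,\tag{10}$$
where the matrices do not depend on $\kappa$ or $\rho$.

**Lemma 4.** For all sufficiently large $\chi$, the matrix $\mathcal M$ is Hurwitz. Moreover, there is a proper stable $Q(s)$ such that, in (10) with $\sigma_-=0$, the transfer matrix from $\omega$ to $Q(s)\sigma_1$ is $\frac{\phi(s)}{s+1}I$.

*Proof.* As $\chi\to\infty$, $\mathcal M$ tends to the matrix of the system formed by $\dot e_1=Ae_1-\gamma\sum_i\eta_i$ and the filters (8), all driven by $e_1$. By Lemma 3, its characteristic polynomial is
$$\det\big(sI-A+\gamma\phi(s)I\big)\textstyle\prod_i\det(sI-\Phi_i).$$
On $\mathbb C^+$ we have $|\phi(s)|\le1$ and $|1-\phi(s)|\le r\tau|s|$. If $s\in\mathbb C^+$ were a root, then $s+\gamma\phi(s)$ would be an eigenvalue of $A$, and so $|s|\le2\gamma$. But then
$$\operatorname{Re}(s+\gamma\phi(s))\ge\gamma-2r\tau\gamma^2>|A|,$$
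a contradiction. Hence $\mathcal M$ is Hurwitz for large $\chi$.

With $\sigma_-=0$ and zero initial state, (8) and (9) give $\eta=\phi\mathbf G(\mathbf Ee_1-\chi^{-1}\mathbf R\eta)$ and $\sigma_1=\mathbf E^\top\eta$. Since $\mathbf E^\top\mathbf G\mathbf E=I$, it follows that $\sigma_1=\phi Ue_1$, where
$$U=I-\chi^{-1}\phi\,\mathbf E^\top\mathbf G\mathbf R\,(I+\chi^{-1}\phi\mathbf G\mathbf R)^{-1}\mathbf G\mathbf E .$$
Because $r\ge2k$, both $|\phi||\mathbf G|$ and $|\phi||\mathbf G|^2$ are bounded on $\mathbb C^+$. Thus $\sup_{\mathbb C^+}|U-I|=O(1/\chi)$, and $U^{-1}$ is proper and stable for large $\chi$.

Multiplying $(sI-A)e_1=\omega-\gamma\sigma_1$ by $\phi$ gives $[(sI-A)U^{-1}+\gamma\phi I]\sigma_1=\phi\omega$. Therefore
$$Q(s)=\frac1{s+1}\big[(sI-A)U(s)^{-1}+\gamma\phi(s)I\big]\tag{11}$$
has the required properties. ∎

Fix such a $\chi$, and let $c_0$ be the $L_\infty$-induced gain of the proper stable function $s^{r+1}\phi(s)/(s+1)$. Node 1 computes $\mu=Q(s)\sigma_1$ with a minimal realization of $Q$. It applies the differentiator (1), with $\ell=3c_0\bar w+1$, to each component of $\mu$, and uses
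$$\nu\in2\bar w\operatorname{Sign}\Big(\sum_{l=0}^r\tbinom rl\tau^l\hat\mu_l\Big).\tag{12}$$

It remains to select $\kappa$ and $\rho$. Let $P\mathcal M+\mathcal M^\top P=-I$, and define $V=(\zeta^\top P\zeta)^{1/2}$ and $m=|\sigma_-|_\infty$. Differentiating $\sigma_-=\operatorname{col}_{i\ge2}(\eta_i)+\chi(\mathcal L_0\otimes I)\operatorname{col}_{i\ge2}(e_i-e_1)$ gives
$$\dot\sigma_-=-\chi(\mathcal L_0\otimes I)v_-+\psi,$$
where $\psi$ is linear in $\zeta$, $\sigma_-$, $\nu$ and the vectors $\bar B_iw_i$. Together with (10), this yields positive constants $c_1,c_2,c_3$, independent of $\kappa$ and $\rho$, such that
$$|\psi|_\infty\le c_1(V+m+\bar w),\qquad\dot V\le-c_2V+c_3(m+\bar w).\tag{13}$$

**Theorem 1 (Stability).** Let $\mathcal G$ be strongly connected and (2) jointly strongly detectable. Choose $\chi$ as in Lemma 4 and
$$\chi\kappa\ge c_1\Big(1+\frac{2c_3}{c_2}\Big)+\frac{c_2}2,\qquad\chi\rho>2c_1\Big(1+\frac{c_3}{c_2}\Big)\bar w.\tag{14}$$
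Then the observer (7), (12) is a DUIO for inputs bounded by $\bar w$. Along each solution, $e$ decays exponentially after a finite time.

*Proof.* The closed loop is a differential inclusion that is measurable in time and upper semicontinuous in the state, with nonempty compact convex values and linear growth. Solutions therefore exist and extend to $[0,\infty)$ [18]. Consider any solution.

*Step 1: $\sigma_-$ vanishes after a finite time.* This step is void if $N=1$. The function $m$ is locally absolutely continuous. At almost every time with $m>0$, we have $\dot m=\operatorname{sign}(\sigma_{i,l})\dot\sigma_{i,l}$ for any component $\sigma_{i,l}$ attaining the maximum.

Suppose that $\sigma_{i,l}=m$; the other sign is symmetric. Then $v_{i,l}=h_i(\kappa m+\rho)$, whereas $|v_{j,l}|\le h_j(\kappa m+\rho)$ for all $j\ge2$. The off-diagonal entries of $\mathcal L_0$ are nonpositive and $\mathcal L_0h=\mathbf 1$. So the corresponding entry of $(\mathcal L_0\otimes I)v_-$ is at least $\kappa m+\rho$, and
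$$\dot m\le-\chi(\kappa m+\rho)+c_1(V+m+\bar w)\quad\text{when }m>0.\tag{15}$$
Since $\dot m=0$ almost everywhere on $\{m=0\}$, inequality (15) with $\rho$ omitted holds almost everywhere. For $Z=V+\frac{c_2}{2c_1}m$, the first condition in (14) and (13) then give
$$\dot Z\le-\tfrac{c_2}2Z+\big(c_3+\tfrac{c_2}2\big)\bar w .$$
Thus $\limsup V\le(1+2c_3/c_2)\bar w$. By (14), the right-hand side of (15) eventually stays below a negative constant. Consequently, $\sigma_-=0$ after some time $t_1$.

*Step 2: the differentiators become exact.* After $t_1$, system (10) in cascade with $Q$ is an exponentially stable linear system with input $\omega$, and $|\omega|_\infty\le3\bar w$. By Lemma 4, $\mu$ is the zero-state response of $\phi(s)/(s+1)$ to $\omega$ plus a free response. The free response and all its derivatives decay exponentially.

Hence $\mu^{(r)}$ is locally absolutely continuous, and eventually $|\mu^{(r+1)}|_\infty\le\ell$. By Lemma 2, the argument of $\operatorname{Sign}$ in (12) equals $\varsigma=(1+\tau\,d/dt)^r\mu$ after a finite time.

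*Step 3: the unknown input is cancelled.* The same decomposition of $\mu$ gives
$$\dot\varsigma=-\varsigma+\omega+\epsilon(t),$$
where $\epsilon$ decays exponentially. By Step 2, eventually $\omega\in\bar B_1w_1-2\bar w\operatorname{Sign}\varsigma$. Once also $|\epsilon|_\infty\le\bar w/2$, every nonzero component of $\varsigma$ decreases in magnitude at a rate of at least $\bar w/2$. So $\varsigma=0$ after a finite time, and from then on $\omega=-\epsilon$ almost everywhere. By (10), $\zeta$ decays exponentially, and by (9) so does $e$. ∎

The next theorem shows that no other architecture can do better. A *causal estimator* is any deterministic rule that computes an estimate of $x(t)$ from all the signals $u_i,y_i$, $i\in\mathbf N$, on $[0,t]$.

**Theorem 2 (Existence for bounded inputs).** Let $\mathcal G$ be strongly connected, let $[B\ D]$ have full column rank, and fix $\bar w>0$. The following are equivalent:

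1. System (2) is jointly strongly detectable.
2. A time-invariant DUIO exists for inputs bounded by $\bar w$.
3. The error of some causal estimator tends to zero for all $x(0)$ and all inputs bounded by $\bar w$.

The implication 1 ⇒ 2 does not need the assumption on $[B\ D]$.

*Proof.* *(Sufficiency)* Theorem 1 gives 1 ⇒ 2.

*(Necessity)* Suppose that (3) holds with $\lambda\in\mathbb C^+$, and scale $\xi$ so that $\operatorname{Re}\xi\ne0$. We show that 2 and 3 both fail. Let $\bar B_0$ consist of the columns of $[B\ D]$ whose inputs no node knows. Full column rank gives $\mathscr B=\operatorname{Im}\bar B_0$, so $(\lambda I-A)\xi=\bar B_0\vartheta$ for some complex vector $\vartheta$. Only these hidden inputs are nonzero below.

If $\operatorname{Re}\lambda=0$, consider $x=\varepsilon\operatorname{Re}(e^{\lambda t}\xi)$. For small $\varepsilon>0$, this trajectory has an admissible input and produces the same data as $x=0$. It does not tend to zero, so an estimate cannot converge to both trajectories.

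If $\operatorname{Re}\lambda>0$, choose $T$ so large that $\beta=e^{-T\operatorname{Re}\lambda}$ satisfies $|\xi|\beta/(1-\beta)\le|\operatorname{Re}\xi|/2$. For $j\ge1$, let $x^j$ be the trajectory equal to $\varepsilon\operatorname{Re}(e^{\lambda(t-jT)}\xi)$ on $[0,jT]$. Its hidden input is $\varepsilon\operatorname{Re}(e^{\lambda(t-jT)}\vartheta)$ on that interval and is set to zero afterwards.

For signs $\theta_j=\pm1$, the series $x=\sum_j\theta_jx^j$ and the corresponding series of inputs converge locally uniformly. The total hidden input has norm at most $\varepsilon|\vartheta|/(1-\beta)$, so it is admissible for small $\varepsilon$.

The data on $[0,jT]$, and hence the estimate $\hat x(jT)$, depend only on $\theta_1,\dots,\theta_{j-1}$. For a DUIO with nonunique solutions, we fix one continuation on each successive interval and take $\hat x=\hat x_1$. Choose $\theta_j$ recursively so that
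$$\Big|\sum_{l<j}\theta_lx^l(jT)+\theta_j\varepsilon\operatorname{Re}\xi-\hat x(jT)\Big|\ge\varepsilon|\operatorname{Re}\xi|,$$
which at least one of the two signs achieves. The terms with $l>j$ contribute at most $\varepsilon|\operatorname{Re}\xi|/2$ at time $jT$. Thus $|x(jT)-\hat x(jT)|\ge\varepsilon|\operatorname{Re}\xi|/2$ for every $j$.

Finally, 2 ⇒ 3 holds because a DUIO with a fixed initial state is a causal estimator when its solutions are unique. In general, select solutions of the observer in Theorem 1 causally, or run the construction of that theorem at a single node with a causal selection. For the latter, it suffices to apply the following explicit rule. Let $\tilde x$ be the Luenberger observer for the detectable pair $(C,A)$ that uses all known inputs, and put $\tilde e=x-\tilde x$. Lemma 3, applied to the single node that holds all data and to the stable error system, gives $\tilde e=W(d/dt)\,C\tilde e$ up to an exponentially decaying term, with $W$ stable. The proper part of $W$ is a filter, and its polynomial part can be evaluated from left derivatives of the measured signal $C\tilde e$. This is made precise in Appendix B, which proves 1 ⇒ 3 directly. ∎

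### 4.2 Linear Observers for Arbitrary Inputs

A *linear observer* is a network of the form
$$\dot z_i=N_iz_i+J_iu_i+L_iy_i+\textstyle\sum_{j\in\mathbf N_i}K_{ij}\hat x_j,\qquad\hat x_i=E_iz_i+H_iy_i,\tag{16}$$
with constant matrices and arbitrary finite orders. The fixed-graph observers of [1] belong to this class. We will see that it suffices to use
$$\dot z_i=M_i(A\hat x_i+B_iu_i)+\textstyle\sum_{j\in\mathbf N_i}K_{ij}(\hat x_j-\hat x_i),\qquad\hat x_i=z_i+H_iy_i.\tag{17}$$
Here $M_i=I-H_iC_i$ is a projector onto $\operatorname{Ker}C_i$ with $M_i\bar B_i=0$, and both $z_i$ and $\operatorname{Im}K_{ij}$ lie in $\operatorname{Ker}C_i$. Then $e_i=M_ix-z_i\in\operatorname{Ker}C_i$, and
$$\dot e_i=F_ie_i+\textstyle\sum_{j\in\mathbf N_i}K_{ij}(e_j-e_i),\tag{18}$$
with $F_i=M_iA|_{\operatorname{Ker}C_i}$. Note that (4) is equivalent to $\mathscr B_i\cap\operatorname{Ker}C_i=0$ for all $i$.

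**Lemma 5.** If $\mathscr B_i\cap\operatorname{Ker}C_i=0$, the projector $M_i$ can be chosen so that $F_i\xi=\lambda\xi$ with $\lambda\in\mathbb C^+$ implies $(\lambda I-A)\xi\in\mathscr B_i$.

*Proof.* Take a projector $M_i^0$ onto $\operatorname{Ker}C_i$ that annihilates $\mathscr B_i$, and a matrix $V_i$ with $\operatorname{Ker}V_i=C_i\mathscr B_i$. For any $Y_i$ with image in $\operatorname{Ker}C_i$, the matrix $M_i=M_i^0+Y_iV_iC_i$ is another such projector. Since $I-M_i$ vanishes on $\operatorname{Ker}C_i$, it has the form $H_iC_i$.

Choose $Y_i$ to stabilize all observable modes of the pair $(V_iC_iA,\,M_i^0A)$ on $\operatorname{Ker}C_i$. If $F_i\xi=\lambda\xi$ with $\lambda\in\mathbb C^+$, then $V_iC_iA\xi=0$. So $d=(\lambda I-A)\xi$ satisfies $M_id=0$ and $C_id=C_ib$ for some $b\in\mathscr B_i$. Therefore $d-b\in\operatorname{Ker}M_i\cap\operatorname{Ker}C_i=0$. ∎

**Lemma 6.** Let $\mathcal G$ be strongly connected. Let $\mathscr X_i$ be subspaces of a finite-dimensional real space $\mathscr X$, and let $F_i:\mathscr X_i\to\mathscr X_i$ be linear. Suppose that there are no $\lambda\in\mathbb C^+$ and nonzero $\xi\in\bigcap_i\mathscr X_i$ with $F_i\xi=\lambda\xi$ for all $i$. Then there are linear maps $K_{ij}:\mathscr X\to\mathscr X_i$ for which (18), with $e_i\in\mathscr X_i$, is exponentially stable.

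The proof is in Appendix A.

**Theorem 3 (Existence of linear observers).** Let $\mathcal G$ be strongly connected. A linear DUIO for arbitrary inputs exists if and only if

- (i) $\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}\bar B_i$ for all $i$;
- (ii) system (2) is jointly strongly detectable.

In that case there is one of the form (17), with order $n-\operatorname{rank}C_i$ at Node $i$ and exponentially stable error dynamics. If $(A,[B\ D])$ is controllable, no linear DUIO for arbitrary inputs has a lower order at any node.

*Proof.* *(Sufficiency)* Choose $M_i$ by Lemma 5. A common eigenvector of the maps $F_i$, with a common eigenvalue in $\mathbb C^+$, would satisfy (3). Hence Lemma 6 applies with $\mathscr X_i=\operatorname{Ker}C_i$.

*(Necessity)* View the plant and the observers as one linear system with input $(u,w)$ and output $e$. The output vanishes on its reachable subspace. Otherwise, a locally bounded input could return the state to a fixed point with $e\ne0$ at every positive integer time.

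In particular, the first Markov parameter is zero. Its block from $w_i$ to $e_i$ is $(I-H_iC_i)\bar B_i$, which gives (i). If the plant is controllable, every $x\in\operatorname{Ker}C_i$ is reached from rest with $e_i=0$, and then $x=E_iz_i$. This proves the bound on the order.

Now suppose that (3) holds with $\lambda\in\mathbb C^+$. By linearity, we may use complex solutions. For each $i$, the trajectory $x=e^{\lambda t}\xi$ is generated by an input proportional to $e^{\lambda t}$ with $u_i=0$, and it has $y_i=0$. For this input, the observer network has a particular solution $(z_1^i,\dots,z_N^i)$ that is a polynomial times $e^{\lambda t}$. Its error has the same form and tends to zero, so it vanishes identically.

Thus $z_i^i$ solves the equation of Node $i$ with $u_i=0$, $y_i=0$ and all estimates equal to $e^{\lambda t}\xi$. It follows that $(z_1^1,\dots,z_N^N)$ solves the whole network for the plant at rest, with $\hat x_i=e^{\lambda t}\xi$ for all $i$. This contradicts convergence and proves (ii). ∎

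**Remark 2.** Apply the construction to $A+\alpha I$. It follows that, under (i), the observer (17) can achieve any decay rate $\alpha>0$ such that all joint zeros have real part below $-\alpha$.

### 4.3 Extension to Switching Topologies or General Directed Networks

Let $\mathcal G(t)$ switch measurably within a finite family of balanced strongly connected graphs. An example is the family of all unweighted connected undirected graphs on $\mathbf N$. Assume (i) and (ii) of Theorem 3.

Lemma 5, applied to $C$ and $\mathscr B$, gives a projector $M=I-HC$ onto $\operatorname{Ker}C$ with $M\mathscr B=0$ and $MA|_{\operatorname{Ker}C}$ Hurwitz. With $K=(MA+I)H$, the matrix
$$F=MA-KC=MAM-(I-M)$$
is Hurwitz. Since $M$ annihilates $\bigcap_i\operatorname{Ker}S_i$, we can write $M=\sum_iR_iS_i$. Let $H^i$ and $K^i$ be the column blocks of $H$ and $K$ that multiply $C_i$, and define
$$\Pi_i=R_iS_i+H^iC_i,\qquad\Gamma_i=R_iS_iA-K^iC_i .$$
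Then $\sum_i\Pi_i=I$ and $\sum_i\Gamma_i=F$. With $M_i,H_i$ as in (17) and $z_i,f_i\in\mathbb R^n$, consider
$$\begin{aligned}\dot z_i&=M_i(A\hat x_i+B_iu_i)+\gamma\eta_i+\chi\textstyle\sum_ja_{ij}(t)(\hat x_j-\hat x_i),&\hat x_i&=z_i+H_iy_i,\\ \dot f_i&=F\eta_i+R_iS_iB_iu_i+K^iy_i+\Gamma_i\hat x_i,&\eta_i&=f_i+H^iy_i-\Pi_i\hat x_i .\end{aligned}\tag{19}$$

**Theorem 4 (Switching topologies).** Assume (i) and (ii), and let $\gamma>|\sum_iM_iA|$. For all sufficiently large $\chi$, the observer (19) is a DUIO for arbitrary inputs under every such switching signal, and its errors decay exponentially.

*Proof.* Put $g_i=f_i-R_iS_ix=\eta_i-\Pi_ie_i$. Differentiation gives
$$\begin{aligned}\dot g_i&=Fg_i+(F\Pi_i-\Gamma_i)e_i,\\ \dot e_i&=M_iAe_i-\gamma(g_i+\Pi_ie_i)-\chi\textstyle\sum_ja_{ij}(t)(e_i-e_j).\end{aligned}$$
Take the $g_i$ and the average error $\bar e$ as slow variables, and the disagreement as the fast variable. By balance, $\chi$ does not enter the slow equations. Moreover, $\mathcal L(t)+\mathcal L(t)^\top$ is uniformly positive definite on $\mathbf 1^\perp$.

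At zero disagreement, $g=\sum_ig_i$ satisfies $\dot g=Fg$, and
$$N\dot{\bar e}=\big(\textstyle\sum_iM_iA-\gamma I\big)\bar e-\gamma g .$$
In the coordinates $(g,\bar e,g_2,\dots,g_N)$, the slow matrix is block triangular with Hurwitz diagonal blocks. Lemma 1 completes the proof. ∎

Constant switching signals are allowed, so Theorem 3 shows that (i) and (ii) cannot be weakened for linear observers.

**Corollary 1 (General digraphs).** Let $\mathcal G$ be any fixed digraph. The equivalence of 1 and 2 in Theorem 2, and the conclusions of Theorem 3, remain valid if joint strong detectability is required of each source component, with $i$ in (3) ranging over that component.

*Proof.* A source component receives nothing from outside, so the necessity arguments apply to it alone. The proofs of (i) and of the order bound do not use the graph.

For sufficiency, run the preceding observers on each source component. Give every other node a neighbour $\pi(i)$ that is closer to the union of these components. In the linear case, use only the coupling $K_{i\pi(i)}=\kappa M_i$. Then $\dot e_i=(F_i-\kappa I)e_i+\kappa M_ie_{\pi(i)}$, which is a stable cascade for large $\kappa$.

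For bounded inputs, use the first line of (7) with
$$v_i\in\kappa\delta_i+\bar w\operatorname{Sign}\delta_i,\qquad\delta_i=\hat x_{\pi(i)}-\hat x_i,\qquad\kappa=2|A|_\infty+2 .$$
Whenever $|e_i|_\infty>2|e_{\pi(i)}|_\infty$, inspection of a maximal component gives $\frac d{dt}|e_i|_\infty\le-|e_i|_\infty$. Hence $e_{\pi(i)}\to0$ implies $e_i\to0$. ∎

## 5. Illustrative Examples

Both examples have two nodes that communicate in both directions, and both are verified analytically.

**Scenario 1 (The condition of [1] is not necessary).** Let $n=4$, with no disturbance, and
$$A=\begin{bmatrix}0&I_2\\0&0\end{bmatrix},\quad C_i=\begin{bmatrix}I_2&0\end{bmatrix},\quad\bar B_i=\begin{bmatrix}I_2\\-Z_i\end{bmatrix},\quad Z_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad Z_2=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.$$
Take $B=[\bar B_2\ \bar B_1]$, and let Node $i$ know the $i$th block of $u$.

Condition (4) holds, and $A_i=\operatorname{diag}(0,Z_i)$ is nilpotent. Both undetectable subspaces therefore equal $\operatorname{Ker}C_1\ne0$, and (5) fails. A joint zero would require a common eigenvector of $Z_1$ and $Z_2$, and there is none. By Theorem 3 and Remark 2, a linear DUIO exists with two states per node and any prescribed decay rate.

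In fact, the observer of [1] itself works here. With $H_i=\bar B_i$ and output injection $C_i^\top$, its errors satisfy
$$\dot e_i=N_ie_i+\chi P_i^{-1}(e_j-e_i),\qquad N_i=\operatorname{diag}(-I_2,Z_i),$$
where $j$ is the other node. Choose
$$P_1=\operatorname{diag}\left(I_2,\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\right),\qquad P_2=\operatorname{diag}\left(I_2,\begin{bmatrix}2&1\\1&2\end{bmatrix}\right).$$
Then $\sum_i(P_iN_i+N_i^\top P_i)=\operatorname{diag}(-4I_2,-2I_2)$. The derivative of $\sum_ie_i^\top P_ie_i$ is thus negative definite on $\{e_1=e_2\}$, and the coupling contributes $-2\chi|e_1-e_2|^2$. The errors converge for large $\chi$.

This contradicts the necessity of (5) asserted in Theorem 3 of the preprint of [1]. The argument there overlooks that intersecting undetectable subspaces need not contain a common eigenvector. Its sufficiency statement is not affected.

**Scenario 2 (No rank or geometric condition holds).** Consider
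$$\dot x^1=x^2+u,\qquad\dot x^2=w .$$
Node 1 measures $x^1$ and knows no input. Node 2 knows $u$ and has no sensor.

Condition (4) fails at both nodes, so no linear DUIO exists for arbitrary inputs. Even the centralized rank condition fails, since $CD=0$. Furthermore, $\mathscr W_1=\mathscr B_1=\mathbb R^2$, and $\mathscr W_2=\mathbb R^2$ because it is $A$-invariant and contains $\operatorname{col}(0,1)$. Hence (6) fails, and the designs of [8, 9] do not apply.

On the other hand, after omitting zero rows we have $\Theta_1=[1\ \ 0]$ and $\Theta_2=[s\ \ {-1}]$. There are no joint zeros, and Lemma 3 holds with $W_1=\operatorname{col}(1,s)$ and $W_2=\operatorname{col}(0,-1)$. By Theorem 1, both nodes reconstruct the whole state for inputs with any given bound.

## 6. Conclusions and Future Work

For inputs with a known bound and independent channels, a strongly connected network that exchanges only estimates can reconstruct the state exactly when a centralized causal estimator can. For linear observers and arbitrary inputs, the only additional requirement is the local rank condition, and static reduced-order nodes suffice.

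The gains are computed offline from the full model and graph, and they may be large. The sliding-mode observer also uses more than $n$ states per node. Measurement noise, decentralized gain selection and switching graphs without the rank conditions are not treated here.

## Appendix A. Proof of Lemma 6

We use induction on $N+\dim\mathscr X$. The claim is immediate if $N=1$ or $\mathscr X=0$.

**Case 1: $\mathscr X_a\ne\mathscr X$ for some node $a$.** Take a nonzero linear functional $\theta$ that vanishes on $\mathscr X_a$. Let $\mathbf I$ be the set of nodes with $\theta\mathscr X_i=0$, and put $\mathscr X_i'=\mathscr X_i\cap\operatorname{Ker}\theta$. For $i\notin\mathbf I$, choose a real $\beta_i\in\mathscr X_i$ such that
$$\theta\beta_i=1,\qquad\beta_i\notin(F_i-\lambda I)\mathscr X_i'\quad\text{for every eigenvalue }\lambda\text{ of }F_a .$$
This is possible because only finitely many proper subspaces of $\mathscr X_i$ must be avoided. For $i\in\mathbf I$, put $\beta_i=0$. Define $F_i'=(I-\beta_i\theta)F_i|_{\mathscr X_i'}$.

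Suppose that $F_i'\xi=\lambda\xi$ for all $i$, with $\xi\ne0$. Then $\lambda$ is an eigenvalue of $F_a$, and $(F_i-\lambda I)\xi=(\theta F_i\xi)\beta_i$. The choice of $\beta_i$ forces $F_i\xi=\lambda\xi$ for all $i$, so $\lambda\notin\mathbb C^+$. By induction in the space $\operatorname{Ker}\theta$, there are stabilizing gains for the maps $F_i'$. Extend them linearly to maps $\mathscr X\to\mathscr X_i'$.

At each node $i\notin\mathbf I$, add the coupling $\kappa\beta_i\theta(e_{\pi(i)}-e_i)$, where $\pi(i)\in\mathbf N_i$ is closer to $\mathbf I$. Take $\theta e_i$, $i\notin\mathbf I$, as fast variables, and all $(I-\beta_i\theta)e_i$ as slow variables. The matrix multiplying $\kappa$ in the fast equations is triangular with diagonal entries $-1$. The slow matrix is that of the network stabilized by induction. Lemma 1 applies.

**Case 2: all $\mathscr X_i=\mathscr X$.** We need the following fact.

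(∗) If $X$ is square and $Y$ has the same number of columns, there is a matrix $T$ with $\operatorname{Ker}(X-TY)=\operatorname{Ker}X\cap\operatorname{Ker}Y$.

Indeed, $X-TY$ can be any map that agrees with $X$ on $\operatorname{Ker}Y$. Choose it to send a complement of $\operatorname{Ker}Y$ injectively into a complement of $X\operatorname{Ker}Y$.

*Removing one node.* Take two spanning trees with a common root, one directed towards the root and one away from it. Let $b$ be a leaf of the first tree other than the root. The union of the trees is strongly connected and has exactly one edge entering $b$, say from $a$. In this union, delete $b$ and replace each edge $b\to j$, $j\ne a$, by $a\to j$. The resulting graph $\mathcal G'$ is strongly connected and has $N-1$ nodes.

Choose coordinates $e_i=\operatorname{col}(p_i,q_i)$ in which the unobservable subspace of $(F_b-F_a,\,F_a)$ is $\{q=0\}$. Either block may be absent. Then
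$$F_a=\begin{bmatrix}F_{11}&F_{12}\\0&F_{22}\end{bmatrix},\qquad F_b-F_a=\begin{bmatrix}0&\Delta_1\\0&\Delta_2\end{bmatrix},$$
and $(\operatorname{col}(\Delta_1,\Delta_2),F_{22})$ is observable. By (∗), there is $T_b$ such that $(\Delta,F_{22})$ is observable, where $\Delta=\Delta_2-T_b\Delta_1$. Choose $\Omega$ with $F_{22}+\Omega\Delta$ Hurwitz. After a small perturbation, $I-\Omega$ is also invertible. Put $T_a=-(I-\Omega)^{-1}\Omega T_b$.

For $i\ne a,b$, let $\operatorname{col}(X_i,Y_i)$ be the first block column of $F_i-F_a$, and take $T_i$ from (∗). Define
$$F_a'=F_{11},\qquad F_i'=F_{11}+X_i-T_iY_i .$$
If $F_i'p=\lambda p$ for all $i\ne b$, then $X_ip=0$ and $Y_ip=0$. Hence $F_i\operatorname{col}(p,0)=\lambda\operatorname{col}(p,0)$ for all nodes, including $b$. By induction, there are stabilizing gains $K_{ij}'$ for the maps $F_i'$ on $\mathcal G'$.

Put $v_i=\sum_jK_{ij}'(p_j-p_i)$ for $i\ne b$. In this sum, use $p_b$ in place of $p_a$ whenever the edge $a\to i$ of $\mathcal G'$ came from $b\to i$.

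*The couplings.* Let $\pi$ be the parent map of a spanning tree of $\mathcal G$ directed away from $b$. Add the following terms to $F_ie_i$:
$$\begin{aligned}\text{Node }a:&\quad\begin{bmatrix}I\\T_a\end{bmatrix}v_a+\chi\begin{bmatrix}0\\\Omega\end{bmatrix}(q_{\pi(a)}-q_a),\\ \text{Node }b:&\quad\kappa\begin{bmatrix}I\\T_b\end{bmatrix}(p_a-p_b)+\chi\begin{bmatrix}0\\I-\Omega\end{bmatrix}(q_a-q_b),\\ \text{Node }i\ne a,b:&\quad\begin{bmatrix}I\\0\end{bmatrix}v_i+\kappa\begin{bmatrix}T_i\\I\end{bmatrix}(q_{\pi(i)}-q_i).\end{aligned}$$
All of them are differences along edges of $\mathcal G$, as (18) requires.

*Reduction for large $\kappa$.* The fast variables are $p_b-p_a$ and $q_i-q_{\pi(i)}$, $i\ne a,b$. The matrix multiplying $\kappa$ in their equations is block triangular with diagonal blocks $-I$. The slow variables are
$$\tilde p_a=p_a,\qquad\tilde p_i=p_i-T_iq_i\ \ (i\ne a,b),\qquad q_a,\qquad\tilde q_b=q_b-T_b(p_b-p_a),$$
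and their equations do not contain $\kappa$.

When the fast variables vanish, $p_b=p_a$ and every $q_i$ equals $q_a$ or $\tilde q_b$. In particular, $q_{\pi(a)}=\tilde q_b$, because the tree path from $b$ to $\pi(a)$ avoids $a$. With $\delta=\tilde q_b-q_a$, the slow system is
$$\begin{aligned}\dot q_a&=F_{22}q_a+T_av_a+\chi\Omega\delta,\\ \dot{\tilde q}_b&=(F_{22}+\Delta)\tilde q_b+T_bv_a-T_bF_{12}\delta-\chi(I-\Omega)\delta,\\ \dot{\tilde p}_i&=F_i'\tilde p_i+\textstyle\sum_jK_{ij}'(\tilde p_j-\tilde p_i)+\Lambda_i\operatorname{col}(q_a,\tilde q_b),\quad i\ne b,\end{aligned}\tag{20}$$
where the matrices $\Lambda_i$ do not depend on $\chi$.

*Reduction for large $\chi$.* In (20), take $\delta$ as the fast variable; the matrix multiplying $\chi$ in its equation is $-I$. The slow variables are the $\tilde p_i$ and $\bar q=(I-\Omega)q_a+\Omega\tilde q_b$, whose equation does not contain $\chi$. At $\delta=0$, the identity $(I-\Omega)T_a+\Omega T_b=0$ gives
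$$\dot{\bar q}=(F_{22}+\Omega\Delta)\bar q .$$
This stable system drives the $\tilde p$-network, which is stable by induction. Lemma 1 shows that (20) is exponentially stable for large $\chi$. For such a $\chi$, a second application of Lemma 1 shows that the full network is exponentially stable for large $\kappa$. ∎

## Appendix B. A Centralized Causal Estimator

We prove the implication 1 ⇒ 3 of Theorem 2. Together with 1 ⇒ 2 and the failure of both 2 and 3 when 1 fails, this establishes the equivalence without any selection among solutions of differential inclusions.

Take $W_i$ and $\phi$ as in Section 4.1. The filters $\phi W_i$ are strictly proper and stable, so
$$\eta=\textstyle\sum_i\phi(s)W_i(s)\operatorname{col}(S_iB_iu_i,\ y_i),$$
computed from zero initial states, is a causal function of the data. The input of the $i$th filter is $\Theta_i(d/dt)x$. By the computation leading to (8), with $x$ in place of $e_i$, and by Lemma 3, $\eta$ is the zero-state response of $\phi$ to $x$ plus a free response of stable filters.

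Since $x$ is continuous, $\eta$ is $r$ times continuously differentiable. Its derivatives at any $t>0$ can be evaluated from the left and are therefore determined by the data on $[0,t]$. The causal estimate $\hat x=(1+\tau\,d/dt)^r\eta$ differs from $x$ only by an exponentially decaying term. ∎
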